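# Markovian Bandits with Randomly Available Arms: Approximation Guarantees and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted Markovian bandits in which each of $N$ rested arms is available at random in every slot, and at most $M$ available arms can be played. No index policy is optimal for this problem. We ask how close to optimal an efficiently computable policy can be.

If all arms have the same availability probability, we give a polynomial-time policy that earns an absolute constant fraction of the optimal value, for arbitrary Markov chains, any $M$ and any discount factor. If the probability depends on the arm, the loss is logarithmic in the size of the instance. If it depends on the arm's state, approximation within $N^{1-\eta}$ is NP-hard for every $\eta>0$, while the factor $N$ is trivial.

For $M=1$, a simple threshold policy has ratio $2+\ln(1/\theta_{\min})$ under state-independent availability, where $\theta_{\min}$ is the least availability probability. Even with equal availabilities, Whittle's index policy can lose a factor $\Omega(N/\log N)$, the Lagrangian bound can be loose by $\Omega(N)$, and every index policy can lose $\Omega(\log N)$.

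## I. Introduction

Markovian multi-armed bandits model the allocation of a scarce resource among independent projects. They arise in job scheduling, maintenance, search and sequential experimentation.

In many of these applications a project cannot be worked on at will. Consider a controller in a cyber-physical system that advances several tasks through local devices. A device may be busy, or its wireless link may be down. The controller must decide which tasks to keep in progress without knowing which devices will be reachable later. With few tasks in progress, slots are wasted. With many, the tasks delay one another.

### A. Bandits with availability constraints

Each arm of a Markovian bandit is a Markov chain that moves and pays a reward only when played. If every arm is always available and one is played per slot, the Gittins index policy is optimal [1]. Random availability destroys this property. The usual remedy is to treat the system as a restless bandit, apply Whittle's index policy [2], and compare the result with a Lagrangian upper bound.

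### B. Related work

Dayanik, Powell and Yamazaki [3] studied discounted bandits with availability constraints. They proved that no index policy is optimal on all instances, and they derived Whittle's index. Mehta et al. [4] allowed hidden states. Kaza et al. [5], the starting point of this work, considered hidden two-state restless arms that cannot be played while unavailable. They compared Whittle's policy and a rollout policy numerically with a Lagrangian bound. These papers give no worst-case approximation guarantee, and we know of no nontrivial one for the model below.

General restless bandits are PSPACE-hard [6], but that result does not cover rested arms with independent availability. Guha, Munagala and Shi [7] obtained 2-approximations for a monotone class of average-reward restless bandits. Constant factors are known for finite-horizon Markovian bandits with always-available arms [8], [9]. Additive bounds are known for discounted bandits on parallel machines [10]. Boutilier et al. [11] solve Markov decision processes with random action sets in time polynomial in the number of states, which here is exponential in $N$.

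Several ideas are borrowed. Our threshold is balanced as in prophet inequalities [12] and in [7]. Viewing delay as randomized stopping is familiar from proofs of Gittins' theorem [13]. Rounding a scaled-down linear program over single-arm policies follows [8], [9], [14]. Hardness of approximation for other restless bandits appears in [7], and the use of cliques to encode capacity constraints follows [15].

### C. Contributions

The main result is Theorem 2. It gives a constant-factor approximation for any number of plays when availabilities are equal or comparable. For arbitrary state-independent availabilities it gives a logarithmic factor. Theorem 3 shows that essentially nothing beyond the trivial factor $N$ is possible when availability depends on the state.

Theorem 4 shows that neither index policies nor the Lagrangian bound can yield a constant factor. We therefore introduce a different relaxation. Each arm runs on its own clock and spends a fixed budget of delay across time scales.

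For one play per slot, Theorem 1 gives a simple policy with small constants. For example, it has ratio below $2.7$ if the availabilities are state independent and at least $1/2$.

The guarantees concern rested arms with memoryless availability. They do not cover the restless hidden arms of [5].

Section II describes the model, and Section III treats one play per slot. Section IV derives the new upper bound, and Section V turns it into a policy. Sections VI and VII contain the negative results. The longer proofs are in the Appendix.

## II. Model Description and Preliminaries

There are $N$ arms, and slots are indexed by $t=0,1,\dots$. Arm $n$ has at most $S$ states, a given initial state, a transition matrix $P_n$ and rewards $r_n(x)\ge0$. When played in state $x$, it pays $r_n(x)$ and moves according to $P_n$. Otherwise it pays nothing and does not move.

### A. Availability models

Given the past, arm $n$ in state $x$ is available with probability $\theta_n(x)\in(0,1]$, independently of the other arms. We distinguish three cases.

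1. *Uniform:* $\theta_n(x)=\theta$.
2. *State independent:* $\theta_n(x)=\theta_n$.
3. *State dependent:* no restriction.

Let $\theta_{\min}$ and $\theta_{\max}$ be the extreme values of $\theta_n(x)$, and put
$$\kappa=\max_n\frac{\max_x\theta_n(x)}{\min_x\theta_n(x)}.$$
Thus $\kappa=1$ in the first two cases.

### B. Problem formulation

In each slot a policy $\phi$ observes the states and the current availabilities, and plays at most $M\le N$ available arms. Its value $V_\phi$ is the expected total reward, with slot $t$ discounted by $\beta^t$, where $0<\beta<1$. Let $V^*=\sup_\phi V_\phi$, which we assume is positive. A policy has *ratio* $c$ if $V_\phi\ge V^*/c$. All inputs are rational numbers written in binary.

Let $V^*(A)$ be the optimal value when only the arms in $A$ are present. No policy earns more than $V^*(A)$ from these arms, because the other arms can be simulated. Hence $V^*(\cdot)$ is subadditive.

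### C. Solo runs and list policies

The *solo run* of arm $n$ is the process in which it is played whenever it is available. Its slots are called *steps* $s=0,1,\dots$, and $\xi_n(s)$ is the reward at step $s$.

A *stopping rule* $\tau\le\infty$ is a number of steps to perform. The decision to perform a step may depend only on earlier steps and on independent randomization. Put
$$R_n(\tau)=\mathbb E\sum_{s<\tau}\beta^s\xi_n(s),\qquad v_n=R_n(\infty).$$
The solo run makes every play as early as possible, so $V^*(\{n\})=v_n$. Running only the best arm therefore has ratio $N$.

A *list policy* orders some of the arms at the start of each slot. It inspects them in that order and plays each available one, until $M$ have been played. It never uses the availability of an uninspected arm.

Such a policy can be generated from $N$ independent solo runs, by letting each inspection read the next step of the inspected arm. Step $s$ of arm $n$ then occurs in slot $s+\Delta_n(s)$. The *delay* $\Delta_n(s)$ is nondecreasing in $s$, and is infinite if the step never occurs.

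## III. A Threshold Policy for One Play per Slot

In this section $M=1$.

### A. Single-armed value functions

An arm that is played $\nu$ times can reduce the value of the arms behind it by the factor $\beta^\nu$. This is so however late the plays occur, and we charge for plays accordingly. Let $\nu_n(\tau)$ be the number of plays in the first $\tau$ steps. Define
$$C_n(\tau)=\mathbb E\big[1-\beta^{\nu_n(\tau)}\big],\qquad g_n(\lambda)=\sup_\tau\{R_n(\tau)-\lambda C_n(\tau)\}.$$

**Lemma 1.** For $\lambda>0$, the supremum is attained by a threshold rule: stop in state $x$ once the arm has been found unavailable at least $u_n(x)$ times in total.

*Proof.* A play in state $x$, after $k$ plays and $u$ unavailable steps, contributes $\beta^k[\beta^ur_n(x)-\lambda(1-\beta)]$. This is an optimal stopping problem in $(x,u)$, discounted once per play. Its value is nonincreasing in $u$, and is zero once $\beta^u\max_xr_n(x)\le\lambda(1-\beta)$. The problem is therefore finite, and it is optimal to stop when the value is zero. ∎

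**Lemma 2.** For every $\lambda>0$,
$$V^*\le\sum_ng_n(\lambda)+\lambda\Phi .$$
One may take $\Phi=1+\ln(1/\theta_{\min})$ under state-independent availability, and $\Phi=1+2\theta_{\min}^{-1/2}$ in general.

See Appendix A for the proof.

### B. The policy

The function $\sum_ng_n$ is continuous and nonincreasing, and it is positive at zero. So there is a unique $\lambda^*>0$ with $\sum_ng_n(\lambda^*)=\lambda^*$.

The *threshold policy* lists the arms in the fixed order $1,\dots,N$. It drops an arm permanently when the rule of Lemma 1 for $\lambda^*$, applied to that arm's inspections, says to stop.

**Theorem 1.** The threshold policy has ratio $2+\ln(1/\theta_{\min})$ under state-independent availability, and ratio $2+2\theta_{\min}^{-1/2}$ in general.

*Proof.* Let $R_n$ and $C_n$ refer to the chosen rules, so that $R_n=g_n(\lambda^*)+\lambda^*C_n$. While arm $n$ is listed, its delay is at most the number of plays prescribed for arms $1,\dots,n-1$. This number is independent of its solo run. With $\pi=\prod_n(1-C_n)$, the value is therefore at least
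$$\sum_nR_n\prod_{m<n}(1-C_m)\ \ge\ \pi\sum_ng_n(\lambda^*)+\lambda^*(1-\pi)=\lambda^*.$$
Lemma 2 gives $V^*\le(1+\Phi)\lambda^*$. ∎

**Remark 1.** The same calculation shows that using any $\lambda\in(0,\lambda^*]$ earns at least $\lambda$. Since $\max_nv_n/2\le\lambda^*\le\sum_nv_n$, bisection finds $\lambda^*$ to any relative accuracy. Each evaluation of $g_n$ takes time polynomial in the input size and $1/(1-\beta)$.

## IV. A Bound on the Optimal Value Function

Now let $M$ be arbitrary, and suppose that $\theta_n(x)\ge a>0$ for all $n$ and $x$. Let $H$ be the largest power of two not exceeding $1/(1-\beta)$. Let $K\ge0$ be the least integer with $2^Ka^M\ge1$, and put $T_k=2^kH$.

Divide the steps of a solo run into *stages*. Stage $-1$ is $[0,H)$. Stage $k$ is $[T_k,T_{k+1})$ for $0\le k<K$. Stage $K$ is $[T_K,\infty)$.

**Definition 1 (Plan).** A plan for arm $n$ consists of a stopping rule $\tau_n\in\{0,1,2,4,\dots,T_K,\infty\}$ and a sequence of bids. On entering stage $k\in\{0,\dots,K-1\}$, the arm makes a bid $b_{n,k}$, based on earlier steps and independent randomization. Bids are positive multiples of $1/K$, and the bids of an arm sum to at most $4$.

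A bid represents the delay that the arm will tolerate in that stage, in units of $H$ slots. Let $U$ be the maximum of $\sum_nR_n(\tau_n)$ over plans that satisfy
$$\sum_n\mathbb E\min(\tau_n,2H)\le\frac{HM}{a},\tag{1}$$
$$\sum_n\Pr(\tau_n>T_k,\ b_{n,k}\le b)\le\frac Ma\,(b2^{-k})^{1/M},\tag{2}$$
$$\sum_n\Pr(\tau_n>T_K)\le M.\tag{3}$$
Constraint (2) is imposed for all $0\le k<K$ and $b\in\{1/K,2/K,\dots,4\}$.

**Lemma 3.** $V^*\le600\,U$.

The proof is in Appendix B. It extracts a solo run of each arm from an arbitrary policy. It then uses the delay suffered at one time scale as the bid for the next.

## V. Playing Multiple Arms

### A. The bidding policy

Suppose first that $a\le\theta_n(x)\le\gamma a$ for all $n$ and $x$. The *bidding policy* is the following list policy.

1. Compute plans attaining $U$.
2. Activate each arm independently with probability $p=1/(70\gamma)$. Each active arm follows its plan on its own inspections, with its own randomization.
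3. In each slot, list the active arms that have not stopped. Arms whose next step lies in a later stage come first. Within a stage, smaller bids come first. Break remaining ties by label.

Let $\omega_n$ comprise the solo run, the activation and the randomization of arm $n$. Let $D_n$ be the total number of slots in which arm $n$ is listed but not inspected.

**Lemma 4.** $\mathbb E[\min(D_n,H)\mid\omega_n]\le35p\gamma H=H/2$.

Arms that are very rarely available can be handled directly.

**Lemma 5.** Let $A$ be a set of arms with $\max_x\theta_n(x)\le1/(4NS)$. Listing them forever in a fixed order earns at least $\frac23V^*(A)$.

Appendices C and D prove these lemmas.

### B. Main result

**Theorem 2.** For every $M$, one can compute in polynomial time a randomized list policy with ratio $2\cdot10^5\,\kappa G$, where
$$G\le3+\log_2\min\{\theta_{\max}/\theta_{\min},\ 4NS\}.$$
In particular:

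1. Under uniform availability, $\kappa=G=1$ and the ratio is an absolute constant.
2. Under state-independent availability, the ratio is $O(\log(2NS))$.

*Proof.* Consider first the bidding policy. Since $1-\beta\le1/H$, we have $\beta^{D_n}\ge1-\min(D_n,H)/H$. An active arm earns at least $\beta^{D_n}\sum_{s<\tau_n}\beta^s\xi_n(s)$, and the sum is determined by $\omega_n$. By Lemmas 4 and 3, the policy earns at least
$$\frac{pU}{2}\ge\frac{V^*}{84000\,\gamma}.\tag{4}$$

For a general instance, put the arms covered by Lemma 5 in one group. Group the others by the integer $j$ for which $2^{-j-1}<\max_x\theta_n(x)\le2^{-j}$. The number $G$ of nonempty groups satisfies the stated bound.

Within each group of the second kind, (4) applies with $\gamma\le2\kappa$. So every group $A$ has a policy earning at least $V^*(A)/(168000\,\kappa)$. Choose a group uniformly at random and run its policy. By subadditivity, this earns at least $V^*/(168000\,\kappa G)$. The remaining slack covers the numerical error discussed next. ∎

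### C. Computational complexity

A plan is a policy for a finite-horizon Markov decision process with $\log_2H+K+2$ decision times. Its state is the state of the arm together with the sum of its bids. The objective and constraints (1)–(3) are linear in the state-action frequencies, and these frequencies determine a randomized Markov plan [16]. Since $K\le1+M\log_2(1/a)$, this is a linear program of polynomial size.

Its coefficients are roots, matrix powers with exponent $2^j$, and discounted sums of matrix powers. Bisection and repeated squaring compute them to within $2^{-B}$ in time polynomial in $B$ and the input size, with transition matrices kept stochastic. This changes the value and the constraint terms of any plan by at most $2^{\mathrm{poly}-B}$.

Both $V^*$ and the right sides of (1)–(3) are at least $2^{-\mathrm{poly}}$. For $V^*$, note that some arm can reach a positive reward within $S$ plays. So a polynomial $B$, with a negligible reduction of $p$, suffices.

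**Remark 2.** The constant has not been optimized. What matters is that it does not depend on $N$, $M$, $\theta$, $\beta$ or the chains.

## VI. Hardness under State-Dependent Availability

Write $\alpha$ for the independence number of a graph. We use Zuckerman's theorem [17]: for each $\eta_0>0$, it is NP-hard to distinguish $N$-vertex graphs with $\alpha\ge N^{1-\eta_0}$ from those with $\alpha\le N^{\eta_0}$.

Fix $M$. Given a graph on $N$ vertices, with $N$ large, set
$$d=\lceil\ln N\rceil,\qquad w=(M+2)d+3,\qquad J=2\tbinom N{M+1},\qquad T=Jw,$$
$$\varepsilon=\frac1{2NT},\qquad H=\frac{4T^2}{\varepsilon^2},\qquad\beta=1-\frac1H,\qquad Z=\beta^{TH}.$$
This definition of $H$ applies in this section and in Appendix E.

Each vertex becomes an arm. Its chain is a deterministic path made of $J$ consecutive *windows*. Window $2j$ is *dense* if the $j$-th $(M+1)$-subset of vertices is a clique containing that vertex. All other windows are *sparse*.

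A dense window has $wH$ states of availability $1$. A sparse window has $\varepsilon wH$ states of availability $\varepsilon$. The last play on the path pays $1$ and leads to an absorbing state. All other plays pay nothing.

Call an arm *punctual* if it finishes within $(T+d-1)H$ slots. Let $Y$ be the number of punctual arms if they contain no $(M+1)$-clique, and let $Y=0$ otherwise.

**Lemma 6.** We have $V^*\ge\alpha Z/16$. Every policy satisfies $V_\phi\le(8\,\mathbb EY+4)Z$.

See Appendix E for the proof.

**Theorem 3.** Fix $M\ge1$ and $\eta\in(0,1/3)$. It is NP-hard to approximate $V^*$ within a factor $N^{1-\eta}$. Unless $\mathrm{NP}=\mathrm{RP}$, no policy whose decisions are computed in randomized polynomial time has this ratio.

Both statements hold for deterministic chains with rewards in $\{0,1\}$, two availability values, and $1/(1-\beta)$ polynomial in $N$. For $M=1$, they also hold with the factor $\theta_{\min}^{-1/3+\eta}$.

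*Proof.* The construction has polynomial size. The Erdős–Szekeres bound on Ramsey numbers gives $Y\le\binom{\alpha+M}M\le(\alpha+1)^M$. Hence
$$\alpha Z/16\le V^*\le12(\alpha+1)^MZ.$$
Taking $\eta_0=\eta/(M+2)$ proves the first statement.

Suppose a policy has ratio $N^{1-\eta}$ and $\alpha\ge N^{1-\eta_0}$. Then Lemma 6 gives $\mathbb EY\ge(N^{\eta_0}+1)^M+1$ for large $N$. Since $Y\le N$, a simulation of $(T+d-1)H$ slots produces $Y>(N^{\eta_0}+1)^M$ with probability at least $1/N$. This cannot happen if $\alpha\le N^{\eta_0}$. Repeating the simulation gives an RP algorithm.

Finally, for $M=1$ we have $1/\theta_{\min}=O(N^3\log N)$. ∎

**Remark 3.** The paths are deterministic, so the probability of being available in the next slot is a function of the current state and action. These instances therefore belong to the model of [3]. Their rewards arrive late, so the theorem concerns relative error and says nothing about additive error.

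## VII. Performance of Index Policies

An *index policy* assigns to each state of an arm a number that depends only on that arm and on $\beta$. It plays an available arm with the largest number, preferring the smallest label in a tie.

The *Lagrangian bound* for $M=1$ is the infimum over $\lambda$ of $\lambda/(1-\beta)$ plus the sum of the optimal single-arm values under a charge $\lambda$ per play.

**Theorem 4.** Let $M=1$ and let availability be uniform. Each of the following holds on a family of instances with $N\to\infty$.

1. The Lagrangian bound is $\Omega(N)\,V^*$.
2. Whittle's index policy earns $O(N^{-1}\log N)\,V^*$.
3. Any given index policy earns $O(1/\log N)\,V^*$.

*Proof.* Let $\theta=2^{-K}$, $H=\theta^{-5}$ and $\beta=1-1/H$, and let $K\to\infty$. This agrees with the notation of Section IV for $a=\theta$. Note that $1/4\le\beta^H\le1/e$.

For $0\le k\le K$, a *job of type $k$* is a path of $2\theta T_k$ plays. Only its last play pays, and the payment is $2^k\theta\beta^{-2T_k}\le4^{2/\theta}$.

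We first show that any set of at most $\theta^{-8}$ jobs of one type has optimal value $O(1)$. By Hoeffding's inequality, a solo run finishes within $2T_k-H$ steps with probability at most $e^{-1/\theta^2}$. These outcomes contribute $o(1)$ to $U$. On all other outcomes, a job is paid only if it enters stage $k$, and its discounted payment is at most $4\cdot2^k\theta$. By (2) or (3), the expected number of jobs entering stage $k$ is at most $4\cdot2^{-k}/\theta$. So $U\le16+o(1)$, and Lemma 3 applies.

1\) Take $N=1/\theta$ jobs of type $K$. Jensen's inequality gives $v_n\ge1$. Playing whenever available has charged value $v_n-\lambda\theta/(1-\beta)$. So the Lagrangian bound is at least $N$, while $V^*=O(1)$.

2\) Take $\lceil\theta^{-1}\ln(1/\theta)\rceil$ jobs of type $K$. Add $1/\theta$ one-state arms with reward $c=1/(2\theta H)$. These arms alone give $V^*\ge1/(4\theta)$.

With a charge per play, a single arm is a stopping problem discounted at each play by
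$$\beta_\theta=\frac{\theta\beta}{1-\beta+\theta\beta}\ge\beta^{1/\theta}.$$
So Whittle's index is the Gittins index for $\beta_\theta$. A one-state arm has index $c$. A job with $1\le i\le2\theta T_K$ plays left has index
$$\beta^{-2T_K}\,\frac{\beta_\theta^{\,i-1}(1-\beta_\theta)}{1-\beta_\theta^{\,i}}\ \ge\ 1-\beta_\theta\ >\ c.$$

Thus a one-state arm is played only when no unfinished job is available. In a slot before $T_K$, this has probability at most $\theta+Ne^{-1/\theta^2}$. The one-state arms therefore earn at most $cH(\theta+Ne^{-1/\theta^2}+\beta^{T_K})=O(1)$. The jobs also earn $O(1)$, and $1/\theta=\Theta(N/\log N)$.

3\) Take $N_0=\theta^{-7}$ jobs of each type $2,\dots,K$, so that $\log N=\Theta(K)$. Give the smallest labels to a type with the largest initial index.

In each of the first $N_0/2$ slots, at least $N_0/2$ jobs of that type are untouched. So no other type is played in those slots, except with probability at most $N_0e^{-\theta N_0/2}$. The other types earn at most
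$$N4^{2/\theta}\big(N_0e^{-\theta N_0/2}+\beta^{N_0/2}\big)=o(1).$$
The index policy therefore earns $O(1)$.

Now instead list $2^{K-k}$ jobs of each type $k$, with larger types first. A job of type $k$ has fewer than $2^{K-k+1}$ arms above it. It is therefore played with probability at least $\theta(1-2^{1-k})$ in each slot, and its expected finishing time is at most $2T_k+8H$. By Jensen's inequality it earns at least $2^k\theta\,4^{-8}$. Summing over the listed jobs gives $V^*\ge4^{-8}(K-1)$. ∎

## VIII. Conclusion

The approximability of Markovian bandits with random availability turns on whether availability depends on the state. If it does not, a logarithmic ratio is achievable in polynomial time, and the ratio is constant for comparable arms. If it does, the trivial ratio $N$ is essentially the best possible. A constant ratio is beyond every index policy.

Three questions remain open. We do not know whether a constant ratio is achievable for arbitrary state-independent probabilities. For $M=1$ and state-dependent availability, the best exponent of $1/\theta_{\min}$ is only known to lie between $1/3$ and $1/2$. Finally, it would be useful to extend the guarantees to the Markovian and semi-deterministic availability models of [5].

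## Appendix

### A. Proof of Lemma 2

For $M=1$, the value of playing an arm does not depend on which other arms are available. Ranking the arms by this value, and omitting those worse than idling, gives an optimal list policy [11, Theorem 1]. Under it, arm $n$ earns $\mathbb E\sum_s\beta^{\Delta_n(s)}\beta^s\xi_n(s)$.

Given the other solo runs, $\Delta_n(s)$ is determined by the steps of arm $n$ before $s$. So for each $y\in(0,1)$, the time $\tau^y=\min\{s:\beta^{\Delta_n(s)}\le y\}$ is a stopping rule. Integrate the inequality $R_n(\tau^y)\le g_n(\lambda)+\lambda C_n(\tau^y)$ over $y$, and sum over $n$. This gives
$$V^*\le\sum_ng_n(\lambda)+\lambda\,\mathbb E\sum_{t:\text{ a play occurs}}(1-\beta)\beta^{\ell(t)}.\tag{5}$$
Here $\ell(t)$ counts the earlier slots in which the arm played at $t$ was either played or not inspected.

For the analysis only, declare each slot *fatal* independently with probability $1-\beta$. All arms start alive. In a fatal slot, every arm that is played or not inspected dies. Deaths do not affect the policy. A *hit* is a fatal slot in which a living arm is played. The expectation in (5) is the expected number of hits.

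Fix a slot and condition on the past. Number the living listed arms $1,\dots,j$ in list order. Let $f_i$ be the probability that at least one of the first $i$ is available, with $f_0=0$. A hit on the $i$-th has probability $z_i(f_i-f_{i-1})$. The factor $z_i$ is $1-\beta$ times the probability that no dead arm above it is available, so $z_i$ is nonincreasing in $i$. After this hit, only the first $i-1$ arms are alive.

*State-independent availability.* Let $\Psi=1+\ln(f/\theta_{\min})$, where $f$ is the probability that some living arm is available. Let $\Psi=0$ if no arm is alive. This potential never increases. A hit on the $i$-th arm changes the sum of $\Psi$ and the number of hits by at most $e_i$, where
$$e_1=\ln(f_1/f_j),\qquad e_i=1+\ln(f_{i-1}/f_j)\quad(i\ge2).$$
Comparing each term with the integral over $[f_{i-1},f_i]$ gives
$$\sum_{i\le j}(f_i-f_{i-1})e_i\le\int_0^{f_j}\big(1+\ln(y/f_j)\big)\,dy=0.$$

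The $e_i$ are nondecreasing, so every partial sum on the left is also nonpositive. Summation by parts gives $\sum_iz_i(f_i-f_{i-1})e_i\le0$. Thus the sum of $\Psi$ and the number of hits is a supermartingale. Since $\Psi\ge0$, the expected number of hits is at most $1+\ln(1/\theta_{\min})$.

*General availability.* Let $m=\lceil\theta_{\min}^{-1/2}\rceil$. Since $z_i$ is nonincreasing, a hit falls on one of the first $m$ living arms with conditional probability at least
$$1-(1-\theta_{\min})^m\ge\frac{m\theta_{\min}}{1+m\theta_{\min}}.$$
After such a hit, at most $m-1$ further hits can occur. So the expected number of hits is at most $m+1/(m\theta_{\min})\le1+2\theta_{\min}^{-1/2}$. ∎

### B. Proof of Lemma 3

Fix any policy. It need not be a list policy. Write $\theta_n(t)$ for the availability probability of arm $n$ in slot $t$. Given the history before the availabilities of slot $t$ are revealed, let $\theta_n(t)\rho_n(t)$ be the probability that arm $n$ is played. Then
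$$0\le\rho_n(t)\le1,\qquad\sum_n\rho_n(t)\le M/a.\tag{6}$$

*Step 1: Extracting solo runs.* If arm $n$ is played in slot $t$, put $q_n(t)=0$. Otherwise put
$$q_n(t)=\frac{1-\rho_n(t)}{1-\theta_n(t)\rho_n(t)}\in[1-\rho_n(t),\,1].$$
*Mark* slot $t$ for arm $n$ with probability $q_n(t)$, using fresh coins that the policy never sees. Let $Q_n(t)=\sum_{t'<t}q_n(t')$. Let $s_n(t)$ be the number of unmarked slots before $t$.

Given the past, including earlier marks, slot $t$ is unmarked with probability $\rho_n(t)$. Given also that it is unmarked, the arm is played with probability $\theta_n(t)$. The unmarked slots therefore form a solo run. Each step has its usual transition law given everything that precedes its slot. If there are only finitely many unmarked slots, continue the run with fresh randomness.

Let $\mathcal H$ be the entire history of the system, without the marks. Then
$$\mathbb E[s_n(t)\mid\mathcal H]=t-Q_n(t).\tag{7}$$
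By Jensen's inequality, $\beta^t\le\mathbb E[\beta^{s_n(t)}\mid\mathcal H]\,\beta^{Q_n(t)}$.

For integers $L\ge1$, put $\pi_L=(1-e^{-1/2})e^{-(L-1)/2}$. Since $(1-\beta)H>1/2$, every $Q\ge0$ satisfies
$$\beta^Q\le e^{-Q/(2H)}\le\sum_L\pi_L\mathbf 1\{Q\le LH\}.$$
Let $\sigma_n^L$ be the number of unmarked slots $t$ with $Q_n(t)\le LH$. These slots form an initial segment of the solo run. Hence
$$V_\phi\le\sum_L\pi_L\sum_n\mathbb E\sum_{s<\sigma_n^L}\beta^s\xi_n(s).\tag{8}$$
Fix $L$, write $\sigma_n=\sigma_n^L$, and put $\Lambda=46L(L+1)$.

*Step 2: The first $H$ steps.* Let $t_0=(L+1)H$. If $Q_n(t_0)>LH$, then $\sigma_n\le s_n(t_0)$. Otherwise (7) gives $\mathbb E[s_n(t_0)\mid\mathcal H]\ge H$. Therefore
$$\mathbb E\min(\sigma_n,H)\le\mathbb Es_n(t_0)=\mathbb E\sum_{t<t_0}\rho_n(t).$$
Summing over $n$ and using (6),
$$\sum_n\mathbb E\min(\sigma_n,H)\le2LHM/a.\tag{9}$$

*Step 3: Crowding in one slot.* Let $i$ be an integer with $M<i\le M/a$, and put $c_i=(ia/(2eM))^M$. We claim that in every slot, all but at most $2i$ arms have $q_n(t)\ge c_i$.

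Condition on the past. Take any set $A$ of $i+1$ arms, and let $W$ be the number of them that are available. The number that are available but not played is at least
$$(W-M)^+\ge\frac{W\,\mathbf 1\{W>M\}}{M+1}.$$
Taking expectations,
$$\sum_{n\in A}\theta_n(t)(1-\rho_n(t))\ge\frac{\Pr(\mathrm{Bin}(i,a)\ge M)}{M+1}\sum_{n\in A}\theta_n(t).$$
The binomial probability is at least
$$\binom iMa^M(1-a)^{i-M}\ge\Big(\frac{ia}M\Big)^M\Big(1-\frac Mi\Big)^{i-M}\ge\Big(\frac{ia}{eM}\Big)^M.$$
Since $M+1\le2^M$, some arm of $A$ has $1-\rho_n(t)\ge c_i$. So at most $i$ arms fail this inequality. At most $M<i$ arms are played, and the claim follows.

*Step 4: Crowding over one time scale.* Put $\delta_{n,0}=Q_n(T_0)$, and $\delta_{n,k}=Q_n(T_k)-Q_n(T_{k-1})$ for $k\ge1$. Each $\delta_{n,k}$ is a sum over at least $T_k/2$ slots. We claim that for all $k\ge0$ and $u\ge a$,
$$\sum_n\Pr\big(\sigma_n>T_k,\ \delta_{n,k}\le LT_ku^M\big)\le\Lambda uM/a.\tag{10}$$

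If $u>1/(23L)$, then (9) bounds the left side by $2LM/a\le46L^2uM/a$.

Otherwise let $i=\lfloor8eLuM/a\rfloor+1$. Then
$$M<i\le23LuM/a\le M/a,\qquad c_i>(4Lu)^M\ge4Lu^M.$$
By Step 3, any set of $4i$ arms contains at least $2i$ with $q_n(t)\ge c_i$ in each slot. So some arm of the set has $\delta_{n,k}\ge c_iT_k/4>LT_ku^M$. Thus fewer than $4i\le92LuM/a$ arms have $\delta_{n,k}\le LT_ku^M$. This proves (10).

*Step 5: The plans.* Let $\tau_n$ be the least element of $\{0,1,2,4,\dots,T_K,\infty\}$ that is at least $\sigma_n$. On entering stage $k\in\{0,\dots,K-1\}$, let the arm bid
$$\frac{\delta_{n,k}}{LH}+2^ka^M,$$
rounded up to a multiple of $1/K$.

Step $T_k$ cannot occur before slot $T_k$, so the bid is known in time. Entering stage $k$ also implies $Q_n(T_k)\le LH$. Hence the first terms of the bids sum to at most $1$. The second terms sum to less than $2$, and rounding adds at most $1$. The budget of $4$ is respected.

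These decisions use information about other arms, but by Step 1 they do not anticipate the solo run. Their state-action frequencies therefore satisfy the flow equations of the single-arm decision process. So the same frequencies are attained by a plan in the sense of Definition 1.

We check that (1)–(3) hold with their right sides multiplied by $\Lambda$.

- For (1), use (9) and $\min(\tau_n,2H)\le2\min(\sigma_n,H)$.
- For (2), the left side is zero if $b<2^ka^M$. Otherwise apply (10) with $u=(b2^{-k})^{1/M}$.
- For (3), apply (10) with $k=K$ and $u=a$. An arm entering stage $K$ has $\delta_{n,K}\le LH\le LT_Ka^M$.

Starting each plan only with probability $1/\Lambda$ thus gives a feasible solution, so $\sum_nR_n(\tau_n)\le\Lambda U$. Since $\tau_n\ge\sigma_n$ and rewards are nonnegative, (8) yields
$$V_\phi\le46\,U\sum_L\pi_LL(L+1)=\frac{92\,U}{(1-e^{-1/2})^2}\le600\,U.\qquad∎$$

### C. Proof of Lemma 4

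Condition on $\omega_n$. The variables $\omega_m$ with $m\ne n$ remain independent, and each determines the planned stages and bids of its arm.

We count only the first $H$ slots in which arm $n$ is delayed. In such a slot $t$, its next step $s$ satisfies $s\le t<s+H$. The next step of any other arm is at most $t$.

*Stage $-1$.* Here $t<2H$. In each counted slot, $M$ other arms are played, each within its first $2H$ steps. By (1), the expected number of such plays is at most $p\gamma a\cdot HM/a$. This stage contributes at most $p\gamma H$.

*Stage $k$, for $0\le k<K$.* Let $X(b)$ be the number of other active arms whose plans enter stage $k$ with a bid of at most $b$. It is a sum of independent indicators. By (2),
$$(\gamma a)^M\,\mathbb E\binom{X(b)}M\le\frac{(\gamma a\,\mathbb EX(b))^M}{M!}\le(ep\gamma)^Mb2^{-k}\le ep\gamma\,b2^{-k}.\tag{11}$$
If $j$ arms are listed above arm $n$, it is delayed with conditional probability at most $\binom jM(\gamma a)^M$.

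In the $T_k$ slots $t\in[T_k,T_{k+1})$, no arm has passed stage $k$. So while arm $n$ is in stage $k$, we have $j\le X(b_{n,k})$. The only other slots that can be counted are the $H$ slots of $[T_{k+1},T_{k+1}+H)$. In them, every arm above $n$ has entered stage $k$, so $j\le X(4)$.

By (11), stage $k$ contributes at most $ep\gamma H(b_{n,k}+4\cdot2^{-k})$. The bids of arm $n$ sum to at most $4$, so these stages together contribute at most $12ep\gamma H$.

*Stage $K$.* Arm $n$ can be delayed only if at least $M$ other active arms enter stage $K$. By (3) and Markov's inequality, this has probability at most $p$. This stage contributes at most $pH$.

The total is at most $(2+12e)p\gamma H\le35p\gamma H$. ∎

### D. Proof of Lemma 5

Fix $n\in A$. Given its solo run and the past, arm $n$ is delayed in a slot with probability at most $1/(4S)$. The expected delay added before each step is therefore at most $1/(3S)$. Using $\beta^\Delta\ge1-(1-\beta)\Delta$, the arm earns at least
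$$v_n-\frac{1-\beta}{3S}\sum_s(s+1)\beta^s\,\mathbb E\xi_n(s).\tag{12}$$

Let $B$ be the one-step transition matrix of the solo run, and let $x_0$ be the initial state. Put $\Gamma=(I-\beta B)^{-1}$ and $f(x)=\theta_n(x)r_n(x)$. Then $v_n=(\Gamma f)(x_0)$, and the sum in (12) equals $(\Gamma^2f)(x_0)$.

Let $F(x,y)$ be the expected discount factor at the first visit to $y$ from $x$. The strong Markov property gives
$$\Gamma(x,y)\le\frac{F(x,y)}{1-\beta},\qquad F(x,y)\,\Gamma(y,z)\le\Gamma(x,z).$$
Summing over $y$ shows that $\Gamma^2\le S\,\Gamma/(1-\beta)$ entrywise. Thus (12) is at least $2v_n/3$. The lemma follows because $V^*(A)\le\sum_{n\in A}v_n$. ∎

### E. Proof of Lemma 6

*Timing.* Attach to the states on each path independent geometric *waits* on $\{1,2,\dots\}$, with success probability equal to the availability of the state. Let $W_{n,j}$ be the sum of the waits of arm $n$ through window $j$. Call an outcome *regular* if $|W_{n,j}-jwH|\le H$ for all $n$ and $j$.

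A larger deviation requires a binomial variable with at most $(T+1)H$ trials to deviate from its mean by at least $\varepsilon H$. By Hoeffding's inequality this has probability at most $2e^{-4T}$. Since $T\ge6\ln N$, a union bound gives
$$N\Pr(\text{irregular})\le2N^2Te^{-4T}\le4^{-T}\le Z.\tag{13}$$

*Lower bound.* List the unfinished arms of a maximum independent set, with those in sparse windows first. Make at most one play per slot. Take the waits to be the numbers of inspections in each state, and suppose the outcome is regular.

As long as all delays are at most $H/2$, an arm can be in window $j$ only during the slots
$$[(j-1)wH-H,\ jwH+3H/2).$$
These intervals are disjoint for distinct even $j$. No two listed arms share a dense window, so no two are in dense windows at the same time.

Every delay is then caused by a play in a sparse window. There are at most $N\varepsilon TH=H/2$ such plays. By induction on the slot, all delays remain at most $H/2$.

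Every listed arm therefore finishes within $(T+3/2)H$ slots and earns at least $Z/8$. The outcome is regular with probability at least $1/2$, so $V^*\ge\alpha Z/16$.

*Upper bound.* Fix any policy. Take the wait in a state to be the number of slots from entering it up to and including its first availability. Draw fresh waits for states that are never reached. Call the other slots before an arm finishes *lost*.

On a regular outcome, a punctual arm has at most $dH$ lost slots. It is therefore in window $j$ throughout the slots
$$[(j-1)wH+(d+1)H,\ jwH-H).$$
There are $((M+1)d+1)H$ of these slots.

Suppose all arms of an $(M+1)$-clique are punctual, and let $j$ be their common dense window. In each of those slots, at least one of them is not played and so loses the slot. This exceeds their total allowance of $(M+1)dH$ lost slots. Hence on a regular outcome there are exactly $Y$ punctual arms.

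On such an outcome, a punctual arm earns at most $\beta^{(T-1)H-1}\le8Z$. Any other arm earns at most $\beta^{(T+d-1)H}\le eZ/N$. By (13), irregular outcomes contribute at most $Z$. Thus $V_\phi\le(8\,\mathbb EY+e+1)Z\le(8\,\mathbb EY+4)Z$. ∎
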